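# Learning a Latent $k$-polytope by a reverse triangle inequality

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the sample complexity theorem of Bhattacharyya & Kannan (2020b, Theorem 4.1), together with the intuition for it. The core of that result is their Vertex Set Certificate Theorem (Theorem 4.6), which is derived here from a single inequality with a three-line proof. The only outside result used is the Chernoff bound. Throughout, $\|\cdot\|$ is the $\ell_1$ norm on $\mathbf R^d$, $B$ is its closed unit ball, $CH$ denotes convex hull, and $\mathrm{Dist}(x,S)=\inf_{s\in S}\|x-s\|$.

## A. The sample complexity theorem

Let $K=CH(M_1,\dots,M_k)$, with $k\ge2$, be an unknown polytope of diameter $\nu>0$. Latent points $P_1,\dots,P_n\in K$ are drawn independently, and the learner sees perturbed versions $A_1,\dots,A_n\in\mathbf R^d$. For $R\subseteq[n]$, write $A_R$ and $P_R$ for the averages over $j\in R$.

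Fix $\varepsilon,\beta,c_1,c_2>0$ and $p>\gamma>0$ with $\gamma n$ an integer, and put
$$\delta=\varepsilon^2\nu/12 .$$
There are three assumptions.

**Separation.** For every $\ell$,
$$\mathrm{Dist}\big(M_\ell,\,CH(M_{\ell'}:\ell'\ne\ell)\big)\ge\varepsilon\nu. \tag{A.1}$$
In particular, $\varepsilon\le1$.

**Vertex proximity.** For every $j$ and $\ell$,
$$\Pr\big(\|P_j-M_\ell\|\le\delta\big)\ge p. \tag{A.2}$$

**Aggregate sub-Gaussian perturbations.** For every $R$ of size $\gamma n$, every $v\in\{-1,1\}^d$ and every $\lambda>0$,
$$\Pr\big(v\cdot(A_R-P_R)\ge\lambda\nu\big)\le c_1\exp(-c_2\beta\lambda^2\gamma n). \tag{A.3}$$
Only the value $\lambda=\varepsilon^2/12$ will be used.

The learner forms $U=\{A_R:|R|=\gamma n\}$ and returns points $w_1,\dots,w_k\in U$ that minimize
$$\max_{u\in U}\ \mathrm{Dist}\big(u,\,CH(w_1,\dots,w_k)\big). \tag{A.4}$$
This is a finite search in which each distance is a linear program. Besides the data, it needs only $k$ and $\gamma$.

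**Theorem A.1 (Sample complexity)** *Assume (A.1)–(A.3). Let $c=432/c_2$, and suppose that*
$$n\ge\frac{c\,d}{\beta\gamma\varepsilon^4},\qquad \beta\ge\frac{c\ln(e/\gamma)}{\varepsilon^4}. \tag{A.5}$$
*Then, except with probability at most*
$$k\exp\big(-(p-\gamma)^2n/(2p)\big)+c_1\exp\big(-\beta\varepsilon^4\gamma n/c\big),$$
*the returned points can be renumbered so that $\|w_\ell-M_\ell\|<\frac7{12}\varepsilon\nu$ for every $\ell$.*

The deterministic part holds for an arbitrary set $U$.

**Theorem A.2 (Certificate)** *Assume (A.1), and let $U\subseteq\mathbf R^d$ have two properties:*

*(a) $U\subseteq K+\delta B$;*

*(b) for each $\ell$, some $u_\ell\in U$ satisfies $\|u_\ell-M_\ell\|<2\delta$.*

*Then there are $w_1,\dots,w_k\in U$ with*
$$U\subseteq CH(w_1,\dots,w_k)+3\delta B. \tag{A.6}$$
*Any such points can be renumbered so that $\|w_\ell-M_\ell\|<\frac7{12}\varepsilon\nu$ for every $\ell$.*

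**Remark A.1** *These statements are reconstructed from the supplement to (Bhattacharyya & Kannan, 2020b). The tolerances $\delta,2\delta,3\delta$ are its $\varepsilon^2\nu/12$, $\varepsilon^2\nu/6$ and $\varepsilon^2\nu/4$. The supplement does not display the constants in the probabilistic hypotheses, so $p,c_1,c_2$ are left arbitrary here. Its proof uses separation $2\varepsilon\nu$ and concludes with error $\varepsilon\nu$, so the statements above are slightly stronger.*

*The $k$ events in (A.2) are disjoint for each $j$, so $\gamma<1/2$ and $\ln(e/\gamma)\le3\ln(1/\gamma)$. The condition on $\beta$ is therefore the original one, up to the value of $c$. When $p=2\gamma$, the failure probability is at most $(k+c_1)e^{-\gamma n/4}$. For fixed $\varepsilon$, fixed confidence and $\gamma=\Omega(1/k)$, it follows that $O(dk/\beta+k\ln k)$ samples suffice. This is the $O^*(dk/\beta)$ bound, with the coupon-collector cost of seeing every vertex written out.*

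## B. Section A: Intuition behind the proof

Averaging over large subsets removes most of the noise, which gives properties (a) and (b). This device comes from (Bhattacharyya & Kannan, 2020a). The search over $k$-tuples and the union bound are taken from (Bhattacharyya & Kannan, 2020b).

The difficulty lies in the next step. Condition (A.6) says that some *average* of the $w_i$ is close to $M_\ell$, whereas we need one of the $w_i$ *itself* to be close. Near an interior point of $K$ this inference fails, because displacements in opposite directions cancel. Near a separated vertex, all displacements into $K$ point towards the hull of the other vertices, and cancellation is limited. In fact, the triangle inequality holds in reverse:
$$\varepsilon\times(\text{average distance to }M_\ell)\ \le\ \text{distance from the average to }M_\ell .$$
This is Lemma B.1. Since a minimum is at most an average, it supplies the missing inference.

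A flat triangle shows that the factor $\varepsilon$ has the right order. For $\varepsilon\le1/2$, take the vertices $(\pm1,0)$ and $(0,2\varepsilon)$, so that $\nu=2$ and (A.1) holds. For $0<t\le1$, the two points $(\pm t,2\varepsilon(1-t))\in K$ are farther than $t$ from the apex, while their midpoint is at distance $2\varepsilon t$. This loss is why the tolerances are of order $\varepsilon^2$.

The original proof first locates a suitable $w_i$ and then bounds its error. For each vertex it takes a separating hyperplane, normalizes it in the dual norm, and uses it to cut a cap from an enlargement of $K$. It shows by contradiction that each cap contains some $w_i$ (Claim A.1 there), and then shows that each cap is small (Lemma A.2 there). Bounding the average error makes it unnecessary to locate anything. The hyperplanes, the dual norm, the caps and the two statements about them are all replaced by Lemma B.1.

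The closest other work is on noisy separable matrix factorization. Arora et al. (2012, Section 5.1) use the same kind of separation and incur the same kind of loss. They test each point against the hull of the points far from it, prove the test sound and complete, and cluster the points that pass. Bhattacharyya et al. (2024) give a related prune-and-select procedure in Euclidean space. Both procedures take time polynomial in the number of points. A sample complexity bound does not require that, and the proof below needs no pruning radius, pointwise test or clustering. Nguyen (2015, Lemma 1(b)) also passes from close hulls to close vertices, in the Euclidean norm and under an angle condition on both polytopes.

The idea behind Lemma B.1 has precedents. A convex combination close to a separated vertex must put most of its weight on that vertex, a fact used by Arora et al. (2012), Bittorf et al. (2012) and Gillis (2013). Splitting a point into one vertex and a mixture of the others also occurs in the original Lemma A.2. Reverse triangle inequalities for vectors in a cone are classical (Diaz & Metcalf, 1966). The contribution here is the observation that one such inequality, applied once for each vertex, proves the certificate theorem.

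### B.1. Proofs for Section A

**Proof:** (Of Theorem A.1, from Theorem A.2) By (A.2), the number of latent points within $\delta$ of $M_\ell$ stochastically dominates a $\mathrm{Binomial}(n,p)$ variable $X$. The Chernoff bound states that $\Pr(X\le pn-a)\le\exp(-a^2/(2pn))$ for $a\ge0$. Take $a=(p-\gamma)n$. Except with probability $k\exp(-(p-\gamma)^2n/(2p))$, every vertex then has at least $\gamma n$ latent points within distance $\delta$. Averaging these points gives sets $S_1,\dots,S_k$ of size $\gamma n$ with
$$\|P_{S_\ell}-M_\ell\|\le\delta. \tag{B.1}$$

Put $\tau=\beta\varepsilon^4\gamma n/c$. At $\lambda=\varepsilon^2/12$, the right side of (A.3) equals $c_1e^{-3\tau}$. By (A.5), the number of pairs $(R,v)$ is at most $(e/\gamma)^{\gamma n}\,2^d\le e^{2\tau}$. Since $\|x\|=\max_v v\cdot x$, a union bound shows that, except with probability $c_1e^{-\tau}$,
$$\|A_R-P_R\|<\delta\quad\text{for every $R$ of size }\gamma n. \tag{B.2}$$

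As $P_R\in K$, (B.2) gives property (a). Together, (B.1) and (B.2) give property (b) with $u_\ell=A_{S_\ell}$. By the first assertion of Theorem A.2, the minimum of (A.4) is at most $3\delta$. The returned points therefore satisfy (A.6), and the second assertion applies to them. ∎

**Lemma B.1 (Reverse triangle inequality)** *Assume (A.1). Let $x_1,\dots,x_m\in K$, and let $y_1,\dots,y_m\ge0$ sum to $1$. Then, for every $\ell$,*
$$\varepsilon\sum_iy_i\,\|x_i-M_\ell\|\ \le\ \Big\|\sum_iy_ix_i-M_\ell\Big\| .$$

**Intuition** Each point of $K$ lies some fraction $t$ of the way from $M_\ell$ to the hull of the other vertices. This fraction determines the distance to $M_\ell$ up to a factor $\varepsilon$, and averaging the points averages their fractions.

**Proof:** Translate so that $M_\ell=0$, and let $L$ be the hull of the other vertices. Every $z\in L$ satisfies $\varepsilon\nu\le\|z\|\le\nu$. Write $x_i=t_iz_i$ with $t_i\in[0,1]$ and $z_i\in L$. Since $L$ is convex, $\sum_iy_ix_i=\big(\sum_iy_it_i\big)z$ for some $z\in L$. Hence
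$$\Big\|\sum_iy_ix_i\Big\|\ \ge\ \varepsilon\nu\sum_iy_it_i\ \ge\ \varepsilon\sum_iy_i\|x_i\|. \qquad ∎$$

**Proof:** (Of Theorem A.2) By (b), any convex combination of the $M_\ell$ is within $2\delta$ of the same combination of the $u_\ell$. With (a), this gives
$$U\subseteq K+\delta B\subseteq CH(u_1,\dots,u_k)+3\delta B,$$
which is the first assertion.

Now let $w_1,\dots,w_k\in U$ satisfy (A.6), and use (a) to choose $x_i\in K$ with $\|x_i-w_i\|\le\delta$. Fix $\ell$. By (A.6), some convex combination $\sum_iy_iw_i$ is within $3\delta$ of $u_\ell$. Lemma B.1 gives
$$\begin{aligned}
\varepsilon\min_i\|x_i-M_\ell\|&\le\Big\|\sum_iy_ix_i-M_\ell\Big\|\\
&\le\Big\|\sum_iy_i(x_i-w_i)\Big\|+\Big\|\sum_iy_iw_i-u_\ell\Big\|+\|u_\ell-M_\ell\|\\
&<\delta+3\delta+2\delta=\varepsilon^2\nu/2 .
\end{aligned}$$
So every vertex has some $x_i$ at distance less than $\varepsilon\nu/2$. By (A.1) the vertices are at least $\varepsilon\nu$ apart, so no index $i$ serves two of them. This matches the $k$ indices with the $k$ vertices. After renumbering,
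$$\|w_\ell-M_\ell\|<\varepsilon\nu/2+\delta\le\tfrac7{12}\varepsilon\nu . \qquad ∎$$

**Remark B.1** *Lemma B.1 and Theorem A.2 hold, with the same proofs, in every normed space. They do not require affinely independent vertices, so $k>d+1$ is allowed. The $\ell_1$ norm enters the analysis only through the $2^d$ sign vectors used to prove (B.2). As in the original theorem, the search takes exponential time.*

## References

Arora, S., Ge, R., Kannan, R., and Moitra, A. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012. Section numbers refer to arXiv:1111.0952.

Bhattacharyya, C. and Kannan, R. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing. In *SODA*, 2020a. arXiv:1904.06738.

Bhattacharyya, C. and Kannan, R. Near-optimal sample complexity bounds for learning Latent $k$-polytopes and applications to Ad-Mixtures. In *ICML*, PMLR 119, 2020b, with supplementary material.

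Bhattacharyya, C., Kannan, R., and Kumar, A. Random separating hyperplane theorem and learning polytopes. In *ICALP*, 2024. arXiv:2307.11371.

Bittorf, V., Recht, B., Ré, C., and Tropp, J. A. Factoring nonnegative matrices with linear programs. In *Advances in Neural Information Processing Systems 25*, 2012.

Diaz, J. B. and Metcalf, F. T. A complementary triangle inequality in Hilbert and Banach spaces. *Proc. Amer. Math. Soc.*, 17:88–97, 1966.

Gillis, N. Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices. *SIAM J. Matrix Anal. Appl.*, 34(3):1189–1212, 2013.

Nguyen, X. Posterior contraction of the population polytope in finite admixture models. *Bernoulli*, 21(1):618–646, 2015.
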